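\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\dt}{\,\mathrm{d}t}
\DeclareMathOperator{\meas}{meas}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\title{A short proof of the switching theorems for sparse optimal controls of the one-dimensional heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A box-constrained Robin boundary control problem for the one-dimensional heat equation is studied, with terminal observation, a positive $L^1$ penalty, and a Tikhonov parameter $\nu\ge0$. Tr\"oltzsch and Wachsmuth proved that the switching points of the optimal control can accumulate only at the final time, and they estimated the convergence of these points as $\nu\searrow0$. Short proofs of their theorems are given. For a positive Robin coefficient, neither unique continuation nor their assumption that the target is missed is needed. For Neumann control, the results hold if two constant terminal residuals are excluded, and an example shows that this restriction cannot be dropped.
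\end{abstract}

\section{Introduction}

The subject of this note is the sparse control problem
\begin{equation}\label{cost}
\min\ \frac12\int_0^1|y(x,T)-y_\Omega(x)|^2\,\mathrm{d}x
+\int_0^T\Big(\frac\nu2\,u(t)^2+\mu\,|u(t)|\Big)\dt ,
\end{equation}
where the state $y$ solves
\begin{equation}\label{state}
\begin{array}{rcll}
y_t-y_{xx}&=&0&\text{in }Q:=(0,1)\times(0,T),\\
y_x(0,t)&=&0&\text{in }(0,T),\\
y_x(1,t)+\alpha\,y(1,t)&=&u(t)&\text{in }(0,T),\\
y(x,0)&=&0&\text{in }(0,1),
\end{array}
\end{equation}
and the control belongs to
\begin{equation}\label{box}
U_{ad}:=\{u\in L^2(0,T):\ a\le u\le b\ \text{a.e.}\}.
\end{equation}

For $\mu=\nu=0$, the bang-bang principle for such problems is classical, see \cite{GS} and \cite[Sect.~3.2.4]{Tbook}. Christof \cite{Christof} showed, for Neumann control and a target in $L^2(0,1)$, that infinitely many switches can occur. Switching points for $\mu=0$ and $\nu>0$ were studied in \cite{ET}.

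The case $\mu>0$ is due to Tr\"oltzsch and Wachsmuth \cite{TW}. Their main results are a bang-bang-bang principle \cite[Thms.~3, 4]{TW}, the convergence of switching points as $\nu\searrow0$ \cite[Thm.~8]{TW}, and an $L^1$ rate for the controls under a condition at the final time \cite[Thm.~9]{TW}. They exclude singular arcs by unique continuation, showing that on such an arc every Fourier coefficient of the terminal residual would vanish. The later result \cite[Thm.~2]{IN}, for bounded generators, likewise uses approximate controllability.

Regularization errors are commonly estimated through the measure of the set where the adjoint state is near its threshold, see \cite{WW}. The usual argument turns a power bound for this measure into a growth condition with a power of the $L^1$ norm, adds two variational inequalities, and applies Young's inequality. We refer to \cite{CDP,Daniels,Sey,TW}.

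The contribution of this note is a shorter proof of the results of \cite{TW}, which appear below as Theorems \ref{T:bang}--\ref{T:rate}. It rests on three observations.
\begin{enumerate}
\item All switching levels are nonzero, whereas for $\alpha>0$ the analytically continued switching function tends to zero as $t\to-\infty$. So it cannot be identically equal to a switching level. This removes the unique continuation step, and with it the hypothesis $\bar y(\cdot,T)\ne y_\Omega$. For distributed controls it also removes the hypothesis on the actuator made in \cite[Sect.~5]{TW}.
\item Comparing two values of the cost bounds the regularization error directly by the measure of one set, see \eqref{key}. This inequality gives both convergence and rates. It replaces the subsequence argument of \cite[Thm.~7]{TW}, the power growth condition \cite[Cor.~1]{TW}, and the patching and absorption in the proof of \cite[Thm.~9]{TW}.
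\item One estimate on a complex disc, together with Rouch\'e's theorem, gives the number, location and existence of the perturbed switching points. No estimates for derivatives of adjoint states are required.
\end{enumerate}
The ingredients themselves are known. Holomorphic continuation and the limit $t\to-\infty$ are used in \cite[Lemmas~3, 4]{TW}, where the limit serves to isolate Fourier coefficients; see also \cite{CES}. A pointwise bound of the kind behind \eqref{growth} occurs in the proofs of \cite[Cor.~1]{TW} and \cite[Lemma~3.3]{CDP}. No result of these papers is used here. We rely only on textbook analysis and on the linear parabolic theory recalled in Section \ref{S:well}.

\begin{assumption}[Data]
Throughout, $T>0$, $\mu>0$, $\nu\ge0$, $a<0<b$, and $y_\Omega\in C[0,1]$. In Sections \ref{S:well}--\ref{S:limit} we take $\alpha>0$, the case on which \cite{TW} concentrates. The case $\alpha=0$ is treated in Section \ref{S:ext}.
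\end{assumption}

\section{Well-posedness and the switching function}\label{S:well}

\subsection{Well-posedness}

Let $\|\cdot\|$ and $(\cdot,\cdot)$ be the norm and inner product of $L^2(0,1)$. Let $y_u$ be the weak solution of \eqref{state}, and put $Su:=y_u(\cdot,T)$. For $d\in L^2(0,1)$, let $\varphi_d$ be the weak solution of the adjoint problem
\[
-\varphi_t-\varphi_{xx}=0,\qquad
\varphi_x(0,t)=\varphi_x(1,t)+\alpha\varphi(1,t)=0,\qquad
\varphi(\cdot,T)=d,
\]
and put $Pd:=\varphi_d(1,\cdot)$. We use two standard facts \cite[Ch.~3 and Thm.~5.5]{Tbook}. First, $S:L^2(0,T)\to L^2(0,1)$ is linear and bounded, and
\begin{equation}\label{adjoint}
(Su,d)=\int_0^T(Pd)(t)\,u(t)\dt .
\end{equation}
Second, $u\mapsto y_u$ is bounded from $L^q(0,T)$ to $C(\bar Q)$ for $q>2$, and $d\mapsto\varphi_d$ is bounded from $C[0,1]$ to $C(\bar Q)$.

Write $F_\nu(u)$ for the cost \eqref{cost} with $y=y_u$. This functional is convex and continuous on the weakly compact set $U_{ad}$, so it has a minimizer $u_\nu$. For $\nu>0$ the minimizer is unique by strict convexity. For $\nu=0$ we fix any minimizer. Set
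\[
d_\nu:=Su_\nu-y_\Omega,\qquad p_\nu:=Pd_\nu,\qquad
(\bar u,\bar d,\bar p):=(u_0,d_0,p_0).
\]
Since $u_\nu$ is bounded, the residual $d_\nu$ is continuous. Hence the \emph{switching function} $p_\nu$ is continuous on $[0,T]$.

\subsection{Fourier expansion}

For $k\ge1$, let $\rho_k$ be the solution of $\rho\tan\rho=\alpha$ in $((k-1)\pi,(k-\frac12)\pi)$. The functions
\[
e_k(x):=N_k^{-1/2}\cos(\rho_kx),\qquad
N_k:=\frac12+\frac{\sin2\rho_k}{4\rho_k}\ge\frac12,
\]
form an orthonormal basis of $L^2(0,1)$, and separation of variables gives
\begin{equation}\label{series}
(Pd)(t)=\sum_{k=1}^\infty(d,e_k)\,e_k(1)\,\mathrm{e}^{-\rho_k^2(T-t)},\qquad 0\le t<T.
\end{equation}

\begin{lemma}\label{L:zeros}
Let $d\in L^2(0,1)$. Then \eqref{series} extends $Pd$ holomorphically to the half plane $\{\Re z<T\}$. The extension is real on the real axis, and for $s>0$
\begin{equation}\label{bound}
|(Pd)(z)|\le K(s)\,\|d\|\quad\text{if }\Re z\le T-s,
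\qquad K(s):=\sqrt2\sum_{k=1}^\infty\mathrm{e}^{-\rho_k^2s}<\infty .
\end{equation}
For every real $\ell\ne0$, the zeros of $Pd-\ell$ in the half plane are isolated and of finite order. In particular, only finitely many lie in $[0,T-\varepsilon]$, for each $\varepsilon\in(0,T)$.
\end{lemma}

\begin{proof}
For $\Re z\le T-s$, the $k$th term of the series has modulus at most $\sqrt2\,\|d\|\,\mathrm{e}^{-\rho_k^2s}$. This gives \eqref{bound} and locally uniform convergence, hence holomorphy. All $\rho_k$ are positive, so $K(s)\to0$ as $s\to\infty$. Thus $(Pd)(t)-\ell\to-\ell\ne0$ as $t\to-\infty$, and the identity theorem gives the claim on the zeros.
\end{proof}

\section{Optimality conditions and switching}\label{S:opt}

\subsection{The minimum principle}

Put $h_\nu(t,v):=p_\nu(t)\,v+\mu|v|+\frac\nu2v^2$. Expanding the square in \eqref{cost} and using \eqref{adjoint}, we get for all $u\in U_{ad}$
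\begin{equation}\label{identity}
F_\nu(u)-F_\nu(u_\nu)=\frac12\|S(u-u_\nu)\|^2
+\int_0^T\big[h_\nu(t,u(t))-h_\nu(t,u_\nu(t))\big]\dt .
\end{equation}
This identity yields the standard minimum principle.

\begin{lemma}\label{L:min}
Let $\nu\ge0$. For almost every $t$, the value $u_\nu(t)$ minimizes $h_\nu(t,\cdot)$ on $[a,b]$.
\end{lemma}

\begin{proof}
Let $R(u)$ be the integral in \eqref{identity}. Insert $u_\nu+\theta(u-u_\nu)$ with $0<\theta\le1$. Optimality and the convexity of $h_\nu(t,\cdot)$ give
$0\le\frac{\theta^2}2\|S(u-u_\nu)\|^2+\theta R(u)$.
Dividing by $\theta$ and letting $\theta\searrow0$, we find $R(u)\ge0$ for all $u\in U_{ad}$.

Given $v\in[a,b]$, take $u=v$ on $E_v:=\{t:h_\nu(t,v)<h_\nu(t,u_\nu(t))\}$ and $u=u_\nu$ elsewhere. Then $R(u)\ge0$ forces $E_v$ to be a null set. By continuity in $v$, the claim holds outside the union of the sets $E_v$ with $v$ rational.
\end{proof}

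\subsection{The case $\nu=0$}

The convex function $h_0(t,\cdot)$ has slope $\bar p(t)-\mu$ on $(a,0)$ and slope $\bar p(t)+\mu$ on $(0,b)$. By Lemma \ref{L:min}, for almost every $t$,
\begin{equation}\label{law0}
\bar u(t)=\begin{cases}
a&\text{if }\bar p(t)>\mu,\\
0&\text{if }|\bar p(t)|<\mu,\\
b&\text{if }\bar p(t)<-\mu.
\end{cases}
\end{equation}
Both slopes have modulus at least
\[
g(t):=\big|\,|\bar p(t)|-\mu\,\big| .
\]
A convex function is monotone on each side of a minimizer. Therefore $h_0(t,v)-h_0(t,\bar u(t))\ge g(t)\,|v-\bar u(t)|$ for $v\in[a,b]$, and \eqref{identity} gives
\begin{equation}\label{growth}
F_0(u)-F_0(\bar u)\ge\frac12\|S(u-\bar u)\|^2+\int_0^Tg\,|u-\bar u|\dt
\qquad\forall u\in U_{ad}.
\end{equation}

\begin{definition}
A \emph{switching point} of $\bar u$ is a point of $(0,T)$ at which $\bar p-\mu$ or $\bar p+\mu$ changes sign, that is, has a zero of odd order.
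\end{definition}

\begin{theorem}[Bang-bang-bang principle]\label{T:bang}
The optimal control $\bar u$ is unique and has the following properties.
\begin{enumerate}
\item For each $\varepsilon\in(0,T)$, it has finitely many switching points in $[0,T-\varepsilon]$. So there are at most countably many, and they can accumulate only at $T$. On each open subinterval of $(0,T)$ without switching points, $\bar u$ equals a.e.\ one of the constants $a$, $0$, $b$.
\item If $|\bar p(T)|\ne\mu$, there are finitely many switching points. Near $T$, the control equals $a$, $0$ or $b$ according as $\bar p(T)>\mu$, $|\bar p(T)|<\mu$ or $\bar p(T)<-\mu$.
\item If $\bar p(T)=\mu$, then $\bar u$ takes only the values $a$ and $0$ near $T$. If $\bar p(T)=-\mu$, it takes only the values $b$ and $0$ near $T$.
\item The control never switches directly between $a$ and $b$.
\end{enumerate}
\end{theorem}

\begin{proof}
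By Lemma \ref{L:zeros} with $\ell=\pm\mu$, the set $Z:=\{t\in[0,T]:g(t)=0\}$ has finitely many points in each $[0,T-\varepsilon]$. In particular $g>0$ a.e., so \eqref{growth} shows that $\bar u$ is the only minimizer.

All switching points belong to $Z$. On an interval without switching points, each of the functions $\bar p\pm\mu$ has one sign outside $Z$, so a single case of \eqref{law0} applies. This proves (i).

By continuity, a strict inequality between $\bar p(T)$ and $\mu$ or $-\mu$ persists near $T$. Together with \eqref{law0} and (i), this proves (ii) and (iii). It also shows that $Z$ is finite in case (ii).

Finally, between a point where $\bar p>\mu$ and a point where $\bar p<-\mu$, there is an open interval on which $|\bar p|<\mu$. There $\bar u=0$, which proves (iv).
\end{proof}

\subsection{The case $\nu>0$}

\begin{definition}
For $\nu>0$, the \emph{switching levels} are $-\mu-\nu b$, $-\mu$, $\mu$ and $\mu-\nu a$. A \emph{switching point} of $u_\nu$ is a point of $(0,T)$ at which $p_\nu-\ell$ changes sign for one of these levels $\ell$.
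\end{definition}

\begin{theorem}\label{T:pos}
Let $\nu>0$. Then, for almost every $t$,
\[
u_\nu(t)=\begin{cases}
\max\{a,\,-(p_\nu(t)-\mu)/\nu\}&\text{if }p_\nu(t)>\mu,\\
0&\text{if }|p_\nu(t)|\le\mu,\\
\min\{b,\,-(p_\nu(t)+\mu)/\nu\}&\text{if }p_\nu(t)<-\mu.
\end{cases}
\]
The function $p_\nu$ attains each switching level only finitely often in $[0,T-\varepsilon]$, for each $\varepsilon\in(0,T)$. So $u_\nu$ has at most countably many switching points, and they can accumulate only at $T$.
\end{theorem}

\begin{proof}
The right-hand side is the unique minimizer of $h_\nu(t,\cdot)$ on $[a,b]$, so the formula follows from Lemma \ref{L:min}. The four levels are nonzero, so Lemma \ref{L:zeros} gives the rest.
\end{proof}

\section{The limit $\nu\searrow0$}\label{S:limit}

Put $L:=b-a$ and
\[
m(\nu):=\meas\{t\in(0,T):\ g(t)<2L\nu\}.
\]
Then $m(\nu)\le T$. Moreover $m(\nu)\to0$ as $\nu\searrow0$, because $g>0$ a.e. Note that $d_\nu-\bar d=S(u_\nu-\bar u)$ is the error in the final state.

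\begin{theorem}\label{T:conv}
For every $\nu>0$,
\[
\|u_\nu-\bar u\|_{L^1(0,T)}\le2L\,m(\nu),\qquad
\|d_\nu-\bar d\|\le2L\sqrt{\nu\,m(\nu)} .
\]
In particular, $u_\nu\to\bar u$ in $L^q(0,T)$ for all $1\le q<\infty$ as $\nu\searrow0$.
\end{theorem}

\begin{proof}
Let $w:=u_\nu-\bar u$. We have $|w|\le L$ and $|u_\nu+\bar u|\le2L$. From $F_\nu(u_\nu)\le F_\nu(\bar u)$ we get
\[
F_0(u_\nu)-F_0(\bar u)\le\frac\nu2\int_0^T(\bar u^2-u_\nu^2)\dt\le L\nu\int_0^T|w|\dt .
\]
Bound the left-hand side from below by \eqref{growth}, and add $L\nu\int_0^T|w|\dt$ to both sides. This gives
\begin{equation}\label{key}
\frac12\|Sw\|^2+L\nu\int_0^T|w|\dt\le\int_0^T(2L\nu-g)\,|w|\dt\le2L^2\nu\,m(\nu),
\end{equation}
since $(2L\nu-g)|w|$ is at most $2L^2\nu$, and is positive only where $g<2L\nu$. Both estimates follow. Convergence in $L^q$ follows from $|w|^q\le L^{q-1}|w|$.
\end{proof}

\begin{theorem}[Convergence of switching points]\label{T:switch}
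Let $\bar t\in(0,T)$ be a zero of $\bar p-\mu$ of order $n$. There are $\tau,\nu_0,c>0$ such that $I:=(\bar t-\tau,\bar t+\tau)\subset(0,T)$ and the following holds for $0<\nu<\nu_0$.
\begin{enumerate}
\item Each of the equations
\begin{equation}\label{levels}
p_\nu(t)=\mu,\qquad p_\nu(t)=\mu-\nu a
\end{equation}
has at most $n$ solutions in $I$. The other two switching levels are not attained in $I$.
\item Every solution $t_\nu\in I$ of either equation satisfies
\[
|t_\nu-\bar t|\le c\,\big(\|d_\nu-\bar d\|^{1/n}+\nu^{1/n}\big)
\qquad\text{and}\qquad
|t_\nu-\bar t|\le c\,\nu^{1/(2n)} .
\]
\item If $n$ is odd, that is, if $\bar t$ is a switching point of $\bar u$, then each of the equations \eqref{levels} has a solution in $I$ that is a switching point of $u_\nu$.
\end{enumerate}
The same holds at a zero of $\bar p+\mu$, with the levels $-\mu$ and $-\mu-\nu b$ in \eqref{levels}.
\end{theorem}

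\begin{proof}
Since the zero has order $n$, there are $\kappa>0$ and $0<\tau<\min\{\bar t,T-\bar t\}$ with
\begin{equation}\label{disc}
\kappa\,|z-\bar t|^n\le|\bar p(z)-\mu|\le\mu
\qquad\text{on }D:=\{z\in\mathbb C:|z-\bar t|\le\tau\}.
\end{equation}
Let $\ell\in\{\mu,\mu-\nu a\}$. By \eqref{bound}, applied to $d_\nu-\bar d$,
\begin{equation}\label{pert}
|(p_\nu-\ell)-(\bar p-\mu)|\le\delta_\nu:=K(T-\bar t-\tau)\,\|d_\nu-\bar d\|+L\nu
\qquad\text{on }D.
\end{equation}
Theorem \ref{T:conv} gives $\delta_\nu=O(\nu^{1/2})$ as $\nu\searrow 0$. Choose $\nu_0\le1$ such that $\delta_\nu<\kappa\tau^n$ for $\nu<\nu_0$.

(i) On $\partial D$, the left-hand side of \eqref{pert} is smaller than $|\bar p-\mu|$. By Rouch\'e's theorem, $p_\nu-\ell$ and $\bar p-\mu$ have equally many zeros in the interior of $D$, counted with multiplicity. By \eqref{disc}, this number is $n$. Moreover $|p_\nu-\mu|\le\mu+\delta_\nu<2\mu$ on $D$, because $\kappa\tau^n\le\mu$. Hence $p_\nu>-\mu$ on $I$.

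(ii) If $p_\nu(t_\nu)=\ell$, then \eqref{disc} and \eqref{pert} give $\kappa|t_\nu-\bar t|^n\le\delta_\nu$. This implies both bounds.

(iii) The function $p_\nu-\ell$ is real on $I$, so its nonreal zeros in $D$ come in conjugate pairs of equal order. If $n$ is odd, some zero in $I$ must therefore have odd order, and $p_\nu-\ell$ changes sign there.

At a zero of $\bar p+\mu$, apply the same argument to $-\bar p$, $-p_\nu$ and $\ell\in\{\mu,\mu+\nu b\}$.
\end{proof}

\begin{theorem}\label{T:rate}
Assume $|\bar p(T)|\ne\mu$. Let $N$ be the largest order of a zero of $\bar p-\mu$ or $\bar p+\mu$ in $[0,T)$, with $N:=1$ if there is no such zero. Then there is $c>0$ such that
\[
\|u_\nu-\bar u\|_{L^1(0,T)}\le c\,\nu^{\frac1N},\qquad
\|u_\nu-\bar u\|_{L^2(0,T)}\le c\,\nu^{\frac1{2N}},\qquad
\|d_\nu-\bar d\|\le c\,\nu^{\frac12+\frac1{2N}}
\]
for all $\nu>0$.
\end{theorem}

\begin{proof}
By Theorem \ref{T:conv} and $|u_\nu-\bar u|\le L$, it suffices to show $m(\nu)\le C\nu^{1/N}$. The zero set $Z$ of $g$ is a finite subset of $[0,T)$. If $Z$ is empty, then $m(\nu)=0$ for small $\nu$, and $m\le T$ covers the remaining $\nu$.

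Otherwise, $g(t)/\dist(t,Z)^N$ is bounded away from zero near each point of $Z$, by the choice of $N$. Elsewhere in $[0,T]$ this quotient is continuous and positive. So it has a lower bound $\kappa>0$, and $m(\nu)\le2\,(\#Z)\,(2L\nu/\kappa)^{1/N}$.
\end{proof}

\begin{remark}
Theorem \ref{T:conv} with $q>2$ and the mapping properties of Section \ref{S:well} show that the optimal states and adjoint states converge uniformly on $\bar Q$. Also, $m(\nu)\to0$ gives $\delta_\nu=o(\nu^{1/2})$. Hence the second bound in Theorem \ref{T:switch}(ii) improves to $o(\nu^{1/(2n)})$.
\end{remark}

\section{Extensions}\label{S:ext}

(i) \emph{Neumann control.} Let $\alpha=0$. Then \eqref{series} and \eqref{bound} hold with $\rho_k=(k-1)\pi$, $e_1=1$, and $e_k(x)=\sqrt2\cos(\rho_kx)$ for $k\ge2$. Only the decay of $K$ is lost, and it was used only to exclude $Pd\equiv\ell$.

We claim that now $Pd\equiv\ell$ if and only if $d$ is the constant $\ell$. Since $P1=1$, we have $Pd-\ell=P(d-\ell)$, which proves one direction. For the other we use the classical leading term argument, as in \cite[Lemma~4]{TW}. If $d\ne\ell$, let $j$ be the first index with $(d-\ell,e_j)\ne0$. By dominated convergence,
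\[
\lim_{t\to-\infty}\mathrm{e}^{\rho_j^2(T-t)}\big((Pd)(t)-\ell\big)=(d-\ell,e_j)\,e_j(1)\ne0 .
\]

Consequently, \emph{Theorems \ref{T:bang} and \ref{T:conv}--\ref{T:rate} hold for $\alpha=0$, with the same proofs, provided that $\bar d$ is neither of the constants $\pm\mu$.} This proviso is automatic if $\bar p-\mu$ or $\bar p+\mu$ has a zero of finite order, as in Theorem \ref{T:switch}, or if $|\bar p(T)|\ne\mu$, as in Theorem \ref{T:rate}. Theorem \ref{T:pos} holds unless $d_\nu$ is a constant equal to a switching level. In that case its formula remains valid, and $u_\nu$ is constant and has no switching points.

The proviso cannot be replaced by $\bar d\ne0$. Take $u^*\equiv b/2$ and $y_\Omega:=Su^*+\mu$. The residual of $u^*$ is $-\mu\ne0$, and $P(-\mu)=-\mu$. Expanding the square as in \eqref{identity} gives
\[
F_0(u)-F_0(u^*)=\frac12\|S(u-u^*)\|^2+\mu\int_0^T(|u|-u)\dt\ge0
\qquad\forall u\in U_{ad}.
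\]
So $u^*$ is optimal, although it takes none of the values $a$, $0$, $b$. Thus \cite[Thm.~3]{TW} has to be read with $\alpha>0$.

\medskip
(ii) \emph{Initial data.} As observed in \cite{TW}, an initial value in $L^2(0,1)$ can be absorbed into the target. If $\hat y$ is the uncontrolled solution with this initial value, one replaces $y_\Omega$ by the continuous function $y_\Omega-\hat y(\cdot,T)$.

\medskip
(iii) \emph{Distributed control.} Let $\alpha>0$ and $f\in L^2(0,1)$. Consider the equation $y_t-y_{xx}=f(x)u(t)$ with homogeneous boundary and initial conditions. Then \eqref{adjoint} holds with
\[
(Pd)(t)=(\varphi_d(\cdot,t),f)=\sum_{k=1}^\infty(d,e_k)(f,e_k)\,\mathrm{e}^{-\rho_k^2(T-t)} .
\]
By the Cauchy--Schwarz inequality, this series converges uniformly on $\{\Re z\le T\}$. Hence $Pd$ is continuous on $[0,T]$ and holomorphic on $\{\Re z<T\}$. It satisfies the estimate in \eqref{bound} with $K(s)=\|f\|\,\mathrm{e}^{-\rho_1^2s}$, which tends to zero as $s\to\infty$. No other property of $P$ was used, so Theorems \ref{T:bang}--\ref{T:rate} hold for every $f\in L^2(0,1)$. The condition $(f,e_k)\ne0$ for all $k$, imposed in \cite[Sect.~5]{TW}, is not needed.

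\end{document}
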